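# Optimal Variable Selection for Wasserstein Ambiguity Sets in Prescriptive Analytics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prescriptive analytics, a decision is evaluated under the conditional law of an outcome $Y\in\mathbb R^m$ given a covariate $X\in\mathbb R^d$. For $m\ge3$, a Wasserstein ball around a Nadaraya–Watson estimate covers this law with a radius of order $n^{-1/(d+m)}$. Can the ball shrink when only $s$ covariates matter, and still keep its coverage when all of them do? We show that the smallest achievable radius has order $n^{-1/\max\{s+m,\,d+m/2,\,d+2\}}$, up to logarithms when $m=4$. Thus, for $m\ge5$, learning the relevant covariates is as good as knowing them if and only if at most $m/2$ are redundant. We also determine the optimal radius, up to logarithms, when the discarded covariates have a small effect in $L^q$. An additional cost appears for $q<m$, governed by the Sobolev exponent $qm/(m-q)$. One ambiguity set attains all these rates, with no smoothness assumption on the covariate distribution.

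## 1 Introduction

A decision-maker often records more covariates than the problem needs. Discarding some of them makes more historical samples comparable to the present situation. Discarding the wrong ones invalidates the guarantee that a robust model is supposed to give.

**Distributionally Robust Prescriptive Analytics.** Given samples $\{(X_i,Y_i)\}_{i=1}^n$ and a new covariate $x$, the task is to approximate
$$J^*=\inf_{z\in\mathcal Z}\mathbb E_{\mu_{Y|x}}[c(z,Y)],$$
where $\mu_{Y|x}$ is the law of $Y$ given $X=x$ [1]. Distributionally robust optimization (DRO) [2] builds an ambiguity set $\mathcal F_n$ from the data and solves
$$\hat J_n=\inf_{z\in\mathcal Z}\ \sup_{\mu\in\mathcal F_n}\mathbb E_\mu[c(z,Y)].\tag{1}$$
Wang, Chen and Wang [3] take $\mathcal F_n$ to be a Wasserstein ball around a kernel estimate. They close by proposing that variable selection be built into this set. We ask how much any such selection can gain if $\mathcal F_n$ must still contain $\mu_{Y|x}$ when no covariate is redundant. For $m\ge5$ the answer is as follows.

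| Information about the covariates | Order of the radius |
|---|---|
| All $d$ are kept | $n^{-1/(d+m)}$ |
| The $s$ relevant ones are known | $n^{-1/(s+m)}$ |
| They are selected from the data, and coverage is kept | $n^{-1/\max\{s+m,\ d+m/2\}}$ |

**Kernel Estimates.** Wasserstein rates for local estimates of conditional laws appear in [4, 5, 6]. Park, Moon and Kim [7] prove that $n^{-1/(d+m)}$ is minimax for the integrated loss when $m\ge3$. These rates depend on the full dimension $d$. (The bound stated in [3, Theorem 1] does not, but its proof gives $nh^d$ in place of $n$, together with a bias term. We do not use it.) Cross-validation can remove irrelevant covariates from a point estimate [8], but it supplies no valid radius. Residual-based sets [9] rely on an additive noise model. Conformal sets [10] give coverage on average over $x$.

**Adaptive Confidence Sets.** Confidence intervals for the value of a function at a point cannot adapt [11]. Confidence balls in $L^2$ can adapt partly, because testing is easier than estimation [12, 13]. We follow this principle. The closest works are Hoffmann and Lepski [12], who treat redundant variables for a regression function in $L^2$, and Deo and Randrianarisoa [14], whose Wasserstein confidence sets adapt to the smoothness of an unconditional density.

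Multiscale Wasserstein tests appear in [15, 16]. Tests that tolerate small deviations in total variation or in $\ell_p$ norms are studied in [17, 18]. We also borrow the normalization of a quadratic statistic by a pilot sample [19], the comparison of transport cost with a weighted $H^{-1}$ norm [20], random sign perturbations [21], and the moment-matching method for lower bounds (see [17, 18]).

**Our Contributions.** To our knowledge, the optimal size of a valid Wasserstein ambiguity set under variable selection has not been determined before.

- **An adaptive ambiguity set.** We construct a ball with finite-sample coverage at the given $x$. For $m\ge3$, its radius is polynomially smaller than $n^{-1/(d+m)}$ as soon as one covariate is redundant.
- **Matching lower bounds.** No valid ambiguity set of any shape has a better rate. The bounds match up to constants when the discarded effect is uniformly bounded and $m\ne4$, and up to logarithms otherwise.
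- **A transition for weak covariates.** An effect that is small in $L^q$ with $q\ge m$ adds only its own size to the radius. For $q<m$ it can add polynomially more.

**Technical notations.** We write $[d]=\{1,\dots,d\}$, and $u_S$ for the coordinates of $u$ in $S\subset[d]$. Covariates and outcomes carry the sup norm $\|\cdot\|$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. The uniform law on $[0,1]^m$ is $U$. We fix $d\ge1$, $m\ge3$, $x\in[0,1]^d$, $L\ge1$, $c_0\in(0,1]$ and $\alpha\in(0,1/10]$, and put
$$\beta=\max\{2,m/2\},\qquad \lambda=3\log n.$$
Constants $C$ depend only on $d,m,L,c_0,\alpha$ and may change from line to line.

## 2 Model Formulation

We use the type-1 Wasserstein distance
$$\mathcal W(\mu,\nu)=\inf_{Y\sim\mu,\,Y'\sim\nu}\mathbb E\|Y-Y'\|=\sup_{\mathrm{Lip}(g)\le1}\int g\,d(\mu-\nu).$$
Diameters and the closed balls $\mathbb B_\varepsilon(\cdot)$ are taken in this metric, among laws on $[0,1]^m$. For $S\subset[d]$ and a bandwidth $h$, let $\mathcal X_{S,h}=\{u:\|u_S-x_S\|\le h\}$. The Nadaraya–Watson estimate with the naive kernel on the coordinates $S$ is
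$$\mu_{n,x}^{S,h}=\frac{\sum_i \mathbb 1\{X_i\in\mathcal X_{S,h}\}\,\delta_{Y_i}}{\sum_i \mathbb 1\{X_i\in\mathcal X_{S,h}\}}.$$
Our ambiguity set has the form
$$\mathcal F_n=\mathbb B_{\hat\varepsilon}\big(\mu_{n,x}^{\hat S,\hat h}\big),\tag{2}$$
where $\hat S$, $\hat h$ and $\hat\varepsilon$ are chosen from the data.

## 3 Theoretical Analysis

Coverage is required under the following assumption, which involves no sparsity.

**Assumption 1.** The samples are i.i.d. in $[0,1]^d\times[0,1]^m$. The law of $X$ is at least $c_0$ times Lebesgue measure, and $\mathcal W(\mu_{Y|u},\mu_{Y|u'})\le L\|u-u'\|$ for all $u,u'$.

Let $\mathcal P$ be the class of such joint laws.

**Definition 1.** A data-dependent set $\mathcal F_n$ is *valid* if $\mathbb P(\mu_{Y|x}\in\mathcal F_n)\ge1-\alpha$ under every law in $\mathcal P$.

We want the set to be small when the next assumption happens to hold. Its parameters are $s\in\{0,\dots,d\}$, $q\in[1,\infty]$ and $\eta\ge0$.

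**Assumption 2.** For some $S$ with $|S|\le s$, the pair $(X,Y)$ can be realized as
$$Y=f(X_S,\zeta)+\Delta.$$
The noise $\zeta$ takes values in a standard Borel space and is independent of $X$. Each map $f(\cdot,\zeta)$ is $L$-Lipschitz. Conditionally on $X$, the $L^q$ norm of $\|\Delta\|$ is almost surely at most $\eta$.

Let $\mathcal P(s,q,\eta)$ be the class of laws satisfying both assumptions. The remainder $\Delta$ carries the effect of the other covariates, so $\eta=0$ means exact redundancy. In that case the class does not depend on $q$. The additive model of [3] corresponds to $f(u,\zeta)=f(u)+\zeta$ and $\Delta=0$.

### 3.1 The Optimal Radius

For $q<m$ put
$$q^*=\frac{qm}{m-q},\qquad t_n=\Big(\frac{\eta^{q^*}}{n}\Big)^{1/(d+m+q^*)},$$
and for $q\ge m$ put $t_n=0$. Define
$$r_n=\min\Big\{n^{-\frac1{d+m}},\ \ \eta+n^{-\frac1{s+m}}+n^{-\frac1{d+\beta}}+t_n\Big\}.\tag{3}$$

**Theorem 1.** For every $n\ge8$ there is a valid ambiguity set of the form (2), constructed without knowledge of $c_0,s,q,\eta$, with the following property. For all $s,q,\eta$ and every law in $\mathcal P(s,q,\eta)$, with probability at least $1-\alpha$,
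$$\hat\varepsilon\le\begin{cases}C\,r_n&\text{if }q=\infty\text{ and }m\ne4,\\ C\,r_n\log^2n&\text{otherwise.}\end{cases}$$

**Theorem 2.** Let $n\ge C$ and let $\mathcal F_n$ be any valid ambiguity set. Suppose that $\mathbb P(\operatorname{diam}\mathcal F_n\le r)\ge1-\alpha$ under every law in $\mathcal P(s,q,\eta)$. Then
$$r\ge\begin{cases}r_n/C&\text{if }q\ge m,\\ r_n/(C\log^3n)&\text{if }q<m.\end{cases}$$

To explain (3), consider a target radius $\rho$. Estimating a law to accuracy $\rho$ takes $\rho^{-m}$ samples, and the window on the coordinates $S$ contains about $n\rho^s$. This gives $\eta+n^{-1/(s+m)}$, the rate available when Assumption 2 is known to hold with given $S$ and $\eta$.

To keep coverage, the estimate must be checked against the $n\rho^d$ samples that are close to $x$ in every coordinate. The check takes only $\rho^{-\beta}$ of them, because it can look for pairs of nearby outcomes without estimating their law. This gives $n^{-1/(d+\beta)}$.

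For the last term, group the outcome cells of side $\rho$ into blocks of $k$ cells. Collapsing a fraction $1/k$ of the blocks onto single cells creates as many nearby pairs as perturbing every cell. It contributes only $k^{q/m-1}\rho^q$ to $\mathbb E\|\Delta\|^q$. Thus for $q<m$ a very small remainder can imitate a large error. The resulting term $t_n$ is a weighted geometric mean of $\eta$ and $n^{-1/(d+m)}$. Complete proofs are in the appendix.

**Corollary 1.** Let $\eta=0$ and $m\ne4$. A valid ambiguity set can attain the diameter $O(n^{-1/(s+m)})$ on $\mathcal P(s,\infty,0)$ if and only if
$$d-s\le\min\{m/2,\ m-2\}.$$

Indeed, this inequality says that $d+\beta\le s+m$. For $m=4$ the same equivalence holds up to logarithmic factors.

### 3.2 Convergence of the Objective Function

**Proposition 1.** Use the set of Theorem 1 in (1). Under every law in $\mathcal P$, the following holds with probability at least $1-\alpha$. For every cost that is $L_c$-Lipschitz in $y$ and every optimal solution $\hat z_n$ of (1),
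$$J^*\le\mathbb E_{\mu_{Y|x}}[c(\hat z_n,Y)]\le\hat J_n\le J^*+2L_c\hat\varepsilon.$$
Conversely, if an ambiguity set contains $\mu_{Y|x}$ and has diameter greater than $r$, then $\hat J_n-J^*>r/2$ for some 1-Lipschitz cost.

Theorems 1 and 2 therefore also determine how conservative a valid DRO model must be, uniformly over Lipschitz costs.

## 4 Construction of the Ambiguity Set

### 4.1 Two Certification Tests

Let $\mu,\nu$ be arbitrary laws on $[0,1]^m$, and let $\rho=2^{-J}$ with $J\ge1$. The tests receive four independent i.i.d. samples: two of size $N$ from $\mu$, and two of sizes $N$ and $M$ from $\nu$. We assume $2\le N\le M\le n$ and $M\ge\rho^{-m}$.

In our application $\mu$ and $\nu$ are the outcome laws in the full and the selected window. They generally differ even when $\eta=0$, because the two windows weight $X_S$ differently. A test of $\mu=\nu$ would therefore not suffice.

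**Proposition 2.** For $m\ne4$ there is a test, Test I, with the following properties.

(a) If $\mathcal W(\mu,\nu)>C\rho$, it accepts with probability at most $C\rho^{-\beta}/N$.

(b) If some coupling of $\mu,\nu$ has $\|Y-Y'\|\le\rho$ almost surely, it rejects with probability at most $\alpha/4+C\rho^{-\beta}/N$.

**Proposition 3.** Let $V=\max\{1,\rho^{-m}/N\}$. There is a test, Test II, with the following properties.

(a) If $\mathcal W(\mu,\nu)>C\lambda^{3/2}\rho$, it accepts with probability at most $C\lambda\rho^{-\beta}/N$.

(b) Suppose that some coupling has $\|Y-Y'\|\le\rho+D$, where $D\ge0$ and $\mathbb ED^q\le\rho^qV^{q/m-1}$ for some $q\in[1,m]$. Then the test rejects with probability at most $C\lambda\rho^{-\beta}/N$.

Test I estimates the energy of an electrical flow from $\mu$ to $\nu$ in a network built from the data. It treats all scales in one statistic, which avoids logarithms. Test II works scale by scale and treats cells with large discrepancies separately.

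### 4.2 The Selection Rule

Take four disjoint parts of the data, each of size $\lfloor n/4\rfloor$. A *candidate* is a pair $(S,J)$ with $S\subset[d]$ and $J\ge1$. For it, set $\rho=2^{-J}$, $h=\rho/(4L)$, and
$$\mu=\mathrm{Law}(Y\mid X\in\mathcal X_{[d],h}),\qquad \nu=\mathrm{Law}(Y\mid X\in\mathcal X_{S,h}).$$
Count the covariates of parts 1 and 2 in $\mathcal X_{[d],h}$, and those of parts 3 and 4 in $\mathcal X_{S,h}$. Let $N$ be the smallest of the four counts and $M$ the fourth. Conditionally on the counts, the corresponding outcomes supply the samples of Section 4.1.

Let $A$ be a large constant. A candidate with $M\ge\rho^{-m}$ offers

- the radius $A\rho$, if $m\neq4$, $N\ge A\rho^{-\beta}$ and Test I accepts;
- the radius $A\lambda^{3/2}\rho$, if $N\ge A\lambda\rho^{-\beta}$ and Test II accepts.

In (2) we use the smallest radius offered, with the center of that candidate. If no radius below 1 is offered, we take $\hat S=\emptyset$ and $\hat\varepsilon=1$, which gives all laws on $[0,1]^m$.

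### 4.3 Computational Tractability

Only $O(2^d\log n)$ candidates can have $M\ge\rho^{-m}$. Each test uses $O(n)$ cells, and Test I requires linear systems of that size. For fixed dimensions the selection is thus polynomial in $n$. The center of (2) is finitely supported, so the convex reformulations of [2, 3] apply to (1).

## 5 Examples

We evaluate the rates at the dimensions of the two applications in [3]. We report no experiments.

**Newsvendor Problem.** Here $m=1$. Step 3 in the proof of Theorem 2 holds for every $m\ge1$ and gives $r\ge n^{-1/(d+2)}/C$. The kernel estimate with all covariates already has this rate [5, 6]. Variable selection cannot improve the order of a valid set, even when demand is independent of the covariates.

**Portfolio Allocation.** There are $d=3$ factors and $m\in\{6,10,25,30\}$ assets. In every case $d\le m/2$, so Corollary 1 gives the rate $n^{-1/(s+m)}$ for every $s$. For weak factors, take $m=10$, $s=0$ and $\eta=n^{-1/10}$. Then $r_n$ has order $n^{-1/10}$ for $q=\infty$ and $n^{-1/12.4}$ for $q=2$. Without selection the order is $n^{-1/13}$.

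## 6 Conclusion and Future Research

The dimension of the outcome determines how many covariates can be discarded at no cost in rate while coverage is kept. Our bounds leave logarithmic gaps when $m=4$ or $q<\infty$, and the constants are not optimized for practical use. We have not treated unbounded outcomes or balls of type $p>1$.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

We use the rule of Section 4.2. We also use the following case of [22, Theorem 1]: for $m\ge3$, the empirical measure of $k$ i.i.d. samples from any law on $[0,1]^m$ has expected $\mathcal W$-error at most $Ck^{-1/m}$.

*Validity.* Fix $S$, and write $N_J$ for the value of $N$ at level $J$. By Proposition 2(a), the probability that some $J$ with $\mathcal W(\mu,\nu)>C\rho$ makes an offer through Test I is at most
$$\mathbb E\sum_J\frac{C2^{J\beta}}{N_J}\,\mathbb 1\{N_J\ge A2^{J\beta}\}\le\frac{2C}{A}.$$
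The inequality holds pathwise: $N_J$ is nonincreasing, so the nonzero terms at least double with $J$, and the last is at most $C/A$. The same argument applies to Test II.

Let $M'_J\ge M$ be the total number of covariates in $\mathcal X_{S,h}$. Given $M'_J$, the center is an empirical measure of $\nu$. By Markov's inequality, the probability that some $J$ has $M'_J\ge2^{Jm}$ and $\mathcal W(\mu^{S,h}_{n,x},\nu)>A\rho/2$ is at most
$$\frac CA\,\mathbb E\sum_J2^J(M_J')^{-1/m}\,\mathbb 1\{M'_J\ge2^{Jm}\}\le\frac{2C}A.$$
Choose $A$ so that these probabilities, summed over all $2^d$ sets $S$, total at most $\alpha$. None of these constants involves $c_0$.

By convexity, $\mathcal W(\mu_{Y|x},\mu)\le Lh=\rho/4$. Outside the events above, every offer through Test I therefore satisfies
$$\mathcal W(\mu_{Y|x},\mu_{n,x}^{S,h})\le\rho/4+C\rho+A\rho/2\le A\rho$$
when $A$ is large. Every offer through Test II satisfies the same bound with $A\lambda^{3/2}\rho$. Hence all offered balls contain $\mu_{Y|x}$.

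*Size.* Put $\Lambda=1$ if $q=\infty$ and $m\ne4$, and $\Lambda=\lambda^{1/2}$ otherwise. Let $A'$ be a constant much larger than $A$, and take the power of two $\rho\in[A'\Lambda r_n,2A'\Lambda r_n)$. Since $\hat\varepsilon\le1$, we may assume $\rho\le1/2$.

If $r_n=n^{-1/(d+m)}$, take $S=[d]$. Otherwise take $S$ from Assumption 2. In both cases
$$n\rho^{|S|+m}\ge A',\qquad n\rho^{d+\beta}\ge A'\Lambda^2.$$
The window $\mathcal X_{S,h}$ has probability at least $c_0h^{|S|}$. By Chebyshev's inequality, with probability at least $1-\alpha/4$ all four counts are at least half their means. Then $N\ge n\rho^d/C$ and $M\ge n\rho^{|S|}/C$, so $N\ge A\Lambda^2\rho^{-\beta}$ and $M\ge\rho^{-m}$.

It remains to check hypothesis (b) of the relevant test. In the first case $\mu=\nu$, and it is trivial.

In the second case, condition $(X,\zeta,\Delta)$ on each of the two windows. The law of $\zeta$ is the same under both conditionings, so we can couple them with a common $\zeta$. This gives
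$$\|Y-Y'\|\le2Lh+D=\rho/2+D,\qquad D=\|\Delta\|+\|\Delta'\|,\qquad \|D\|_{L^q}\le2\eta\le\rho/2.$$
For $q=\infty$ this verifies Proposition 2(b). For $q\ge m$ it verifies Proposition 3(b) with exponent $m$.

For $q<m$, the inequality $\rho\ge A't_n$ gives $N\rho^m\ge(2\eta/\rho)^{q^*}$. Hence $V^{-1}\ge(2\eta/\rho)^{q^*}$. Since $q^*(1-q/m)=q$, we obtain $\rho^qV^{q/m-1}\ge(2\eta)^q\ge\mathbb ED^q$, as required.

The test thus rejects with probability at most $\alpha/4+C/A\le\alpha/2$. With probability at least $1-\alpha$, the radius $A\Lambda^3\rho\le C\Lambda^4r_n$ is offered. ∎

### A.2 Proof of Theorem 2

Let $X$ be uniform. Given $S$, $h$ and a law $\xi$, put
$$\varphi(u)=(1-\|u_S-x_S\|/h)_+,\qquad \mu_{Y|u}=(1-\varphi(u))\,U+\varphi(u)\,\xi.\tag{4}$$
Then $\mu_{Y|x}=\xi$. By duality, the joint law lies in $\mathcal P$ whenever $\mathcal W(\xi,U)\le h$.

We generate observation $i$ by declaring it *active* with probability $\varphi(X_i)$. We draw $Y_i$ from $\xi$ if it is active and from $U$ otherwise. Each observation is active with probability at most $(2h)^{|S|}$.

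Suppose that $\xi,\xi'$ have constant densities on the boxes $Q$ of a partition, with all side lengths in $[\rho/2,\rho]$. Using the 1-Lipschitz function that equals $\pm\operatorname{dist}(y,\partial Q)$ on $Q$, we get
$$\mathcal W(\xi,\xi')\ge\frac\rho C\sum_Q|\xi(Q)-\xi'(Q)|.\tag{5}$$

**Lemma 1.** Let $\Pi_0,\Pi_1$ be priors on joint laws whose induced laws of the data are within total variation $1/5$. Suppose that

- with $\Pi_0$-probability at least $4/5$, the law is in $\mathcal P(s,q,\eta)$ and $\mathcal W(\mu_{Y|x},U)\le a_0$;
- with $\Pi_1$-probability at least $4/5$, the law is in $\mathcal P$ and $\mathcal W(\mu_{Y|x},U)\ge a_1$.

Then $r\ge a_1-a_0$.

*Proof.* Suppose not, and consider the event that every member of $\mathcal F_n$ is at distance less than $a_1$ from $U$. Its probability is at least $\frac45(1-2\alpha)\ge0.64$ under $\Pi_0$, and at most $\frac15+\alpha\le0.3$ under $\Pi_1$. This contradicts the total variation bound. ∎

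*A sign family.* Let $1/\rho$ be an integer, and divide $[0,1]^m$ into $k=\rho^{-m}$ cubes of side $\rho$. Halve each cube $Q$ along the first coordinate. For $\omega\in\{\pm1\}^k$, let $\xi_\omega$ have density $1+\omega_Q/2$ on the left half of $Q$ and $1-\omega_Q/2$ on the right half. Use (4) with $h=\rho$.

This law can be realized as $Y=f(X_S,\zeta)$ with $\zeta\sim U$. In the cube $Q$ containing $\zeta$, rescale the first coordinate to $[0,1]$ and apply the inverse of
$$F_a(t)=t+\tfrac a2\min(t,1-t),\qquad a=\omega_Q\varphi(X).$$
The slope of $F_a$ is at least $1/2$ and $|F_a-F_{a'}|\le|a-a'|/4$, so $f(\cdot,\zeta)$ is $\frac12$-Lipschitz. Also $\|Y-\zeta\|\le\rho$. The law therefore belongs to both $\mathcal P(|S|,\infty,0)$ and $\mathcal P(0,\infty,\rho)$.

*Step 1: estimation.* Suppose that the sign family lies in $\mathcal P(s,q,\eta)$ and that $n(2\rho)^{|S|}\le k/20$. Draw $\omega$ uniformly. With probability at least $0.9$, at least $k/2$ cubes contain no active observation. Given the data and the activity labels, the signs of these cubes are independent and uniform.

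If $\operatorname{diam}\mathcal F_n<\rho/C$, then by (5) any two vectors $\omega$ with $\xi_\omega\in\mathcal F_n$ differ in fewer than $k/4$ places. When at least $k/2$ signs are uniform, the true $\omega$ is that close to a given vector with probability at most $1/2$. Coverage and such a small diameter thus occur together with probability at most $0.6<1-2\alpha$. Hence $r\ge\rho/C$.

Apply this first with $|S|=s$. If $\eta>0$, apply it also with $S=[d]$ and $\rho\le\eta$. We obtain
$$r\ge n^{-1/(s+m)}/C,\qquad r\ge\min\{\eta,n^{-1/(d+m)}\}/C.$$

*Step 2: collisions.* From now on $S=[d]$. Let $\Pi_0$ choose $\xi=U$, and let $\Pi_1$ choose $\xi_\omega$ with uniform signs. Condition on the covariates, the activity labels, and the cubes containing the outcomes. These have the same law under both priors.

If no two active outcomes share a cube, the conditional laws of the data also agree. So the total variation is at most $(n(2\rho)^d)^2\rho^m$. Lemma 1 and (5) give $r\ge n^{-1/(d+m/2)}/C$.

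*Step 3: a single perturbation.* Let $\xi_+$ be a member of the sign family with $k=1$, and put $\xi=(1-h)U+h\xi_+$. Then $h/C\le\mathcal W(\xi,U)\le h$.

One observation from (4) has $\chi^2$-divergence at most $h^2(2h)^d$ from the uniform law. By Pinsker's inequality, the total variation for $n$ observations is at most $(nh^2(2h)^d)^{1/2}$. Lemma 1 gives $r\ge n^{-1/(d+2)}/C$.

Steps 1–3 prove the theorem for $q\ge m$. For $q<m$ we need two priors that agree on many draws.

**Lemma 2.** Let $K,k$ be positive integers with $y:=K^4/k<1$. There are priors $\Gamma_0,\Gamma_1$ on probability vectors $p\in\mathbb R^k$ with the following properties.

- Any $K$ or fewer conditionally i.i.d. draws from $p$ have the same joint law under both priors.
- $\Gamma_0$ gives mass at least $1-7y$ to the uniform vector.
- $\Gamma_1$ is a mixture in which $\mathrm{Dirichlet}(1,\dots,1)$ has weight at least $1-7y$.

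*Proof.* For $t>0$, let $\mathrm D_t$ be the Dirichlet law with all parameters $1/(tk)$. Let $\mathrm D_0$ be the point mass at the uniform vector. By the Pólya urn formula, a given sequence of $K$ draws has probability
$$P_t=\frac1{\Psi(t)}\prod_{i=0}^{K-1}\Big(\frac1k+tn_i\Big),\qquad \Psi(t)=\prod_{i=0}^{K-1}(1+it),$$
where $n_i$ counts the earlier occurrences of draw $i+1$. Thus $\Psi(t)P_t$ is a polynomial in $t$ of degree at most $K$. Lagrange interpolation at the nodes $i^2/K^4$ gives
$$\Psi(1/k)P_{1/k}=\sum_{i=0}^K l_i\,\Psi(i^2/K^4)\,P_{i^2/K^4}.$$
The coefficients do not depend on the sequence. We have $l_0=\prod_{j=1}^K(1-y/j^2)>0$, and for $i\ge1$,
$$|l_i|\le\frac y{i^2}\prod_{j\in[K],\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac y{i^2}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac{2y}{i^2}.$$
Since $1\le\Psi\le2$ on $[0,K^{-2}]$, the terms with $i\ge1$ have total absolute weight less than $7y$.

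Move the negative terms to the left. Summing over all sequences shows that the two sides have the same total weight, and this weight is at least 1. After normalization, the right side defines a mixture $\Gamma_0$ of the laws $\mathrm D_t$, and the left side defines $\Gamma_1$. ∎

*Step 4: the term $t_n$.* Let $q<m$. If $t_n>n^{-1/(d+m)}$, then $\eta>n^{-1/(d+m)}$ and Step 1 suffices. If $t_n<n^{-1/(d+2)}$, Steps 1–3 suffice. In the remaining range put $b_0=(nt_n^d)^{-1/m}$. Then
$$t_n\le b_0\le n^{-2/(m(d+2))},\qquad t_n^m\,b_0^{\,q-m}=\eta^q.$$
Let $K=\lceil\log n\rceil$. Choose powers of two $b\in[b_0,2b_0)$ and $\rho\in(t_nK^{-3}/2,\ t_nK^{-3}]$.

Divide $[0,1]^m$ into blocks of side $b$, and each block into $k=(b/\rho)^m\ge K^{3m}$ cells of side $\rho$. With $y=K^4/k$ and $n$ large,
$$yb\le\rho/K^2,\qquad 70\,yb^q\le70K^{4-3m}\eta^q\le\eta^q.\tag{6}$$
Under $\Pi_i$, the law $\xi$ gives each block mass $b^m$ and is uniform within each cell. The mass of a block is divided among its cells by a vector drawn from $\Gamma_i$, independently across blocks. We use (4) with $h=C_1\rho$, where $C_1\ge1$ is fixed below. We now check the hypotheses of Lemma 1.

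*Under $\Pi_0$.* With probability at least $0.9$, at most a fraction $70y$ of the blocks are nonuniform. Then $\mathcal W(\xi,U)\le70yb\le70\rho/K^2\le h$.

To generate $Y$, draw $\zeta\sim U$. If the observation is active and $\zeta$ lies in a nonuniform block, redraw it from $\xi$ within that block. This gives $Y=\zeta+\Delta$ with $\mathbb E[\|\Delta\|^q\mid X]\le70yb^q$. By (6), the law lies in $\mathcal P(0,q,\eta)$.

*Under $\Pi_1$.* Consider a block whose vector $p$ is $\mathrm{Dirichlet}(1,\dots,1)$, and write $b/\rho=2^j$. A dyadic subcube $Q$ of depth $i$ has relative mass $p(Q)$ with mean $2^{-im}$ and variance at most $2^{-im}/k$.

Telescope the averages of a 1-Lipschitz function over these subcubes. The expected distance between the normalized block and the uniform law on it is then at most
$$\sum_{i=1}^j2b2^{-i}\sum_{Q\text{ of depth }i}\mathbb E|p(Q)-2^{-im}|\le\frac{2b}{\sqrt k}\sum_{i=1}^j2^{i(m/2-1)}\le C\rho.$$
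The other mixture components contribute at most $7yb$. So $\mathbb E\mathcal W(\xi,U)\le C\rho$, and we can fix $C_1$ so that $\mathcal W(\xi,U)\le h$ with probability at least $0.9$.

For the separation, note that the sum of $|\xi(Q)-U(Q)|$ over all cells is an average of $b^{-m}$ i.i.d. variables in $[0,2]$. In a Dirichlet block,
$$\mathbb E|kp_1-1|\ge\tfrac12\,\mathbb P(kp_1\le\tfrac12)=\tfrac12\big(1-(1-\tfrac1{2k})^{k-1}\big)\ge\tfrac18.$$
These variables therefore have mean at least $(1-7y)/8$. Chebyshev's inequality and (5) give $\mathcal W(\xi,U)\ge\rho/C$ with probability at least $0.9$ for large $n$.

*Total variation.* The expected number of active outcomes in a block is at most
$$a:=n(2h)^db^m\le2^m(2C_1K^{-3})^d\le1.$$
Condition on the covariates, the labels, and the blocks containing the outcomes. By Lemma 2, the conditional laws of the data agree unless some block has more than $K$ active outcomes. That event has probability at most
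$$\frac{b^{-m}a^{K+1}}{(K+1)!}\le\frac n{(K+1)!}\to0.$$
Lemma 1 now gives $r\ge\rho/C-70\rho/K^2\ge t_n/(C\log^3n)$. Together with Steps 1–3, this proves the theorem. ∎

### A.3 Proof of Proposition 1

Suppose $\mu_{Y|x}\in\mathcal F_n$. The first two inequalities follow from the definitions. The third holds by duality, because every member of $\mathcal F_n$ is within $2\hat\varepsilon$ of $\mu_{Y|x}$.

For the converse, some member $\mu$ has $\mathcal W(\mu,\mu_{Y|x})>r/2$. Choose a 1-Lipschitz $g$ with $\int g\,d(\mu-\mu_{Y|x})>r/2$, and put $c(z,y)=g(y)$. ∎

## B Proofs for Section 4

Let $\hat\mu$ and $\hat\nu$ be the empirical measures of one sample from $\mu$ and of the size-$M$ sample from $\nu$. We call these the *pilot* samples. The other two samples form pairs $(Y_i,Y_i')$, $i\in[N]$. Write $\sigma=\mu-\nu$.

For a bounded map $\Phi$ into a Euclidean space, put $Z_i=\Phi(Y_i)-\Phi(Y_i')$ and
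$$T=\frac1{N(N-1)}\sum_{i\ne i'}\langle Z_i,Z_{i'}\rangle,\qquad \theta=\Big|\int\Phi\,d\sigma\Big|^2,\qquad \Sigma_\mu=\int\Phi\Phi^\top d\mu.$$
Define $\Sigma_\nu$ likewise, and let $H=\|\Sigma_\mu\|_F+\|\Sigma_\nu\|_F$. We repeatedly use that the Frobenius norm is monotone on positive semidefinite matrices.

**Lemma 3.** Suppose $H\le G(1+\sqrt\theta)$, and let $\tau\ge1$. If $\theta\le\tau/2$, then $\mathbb P(T>\tau)\le96G/N$. If $\theta\ge2\tau$, then $\mathbb P(T\le\tau)\le96G/N$.

*Proof.* We have $\mathbb ET=\theta$. The covariance $\Sigma$ of $Z_1$ satisfies $\Sigma\preceq\Sigma_\mu+\Sigma_\nu$, so
$$\operatorname{Var}T=\frac4N\langle\mathbb EZ_1,\Sigma\,\mathbb EZ_1\rangle+\frac{2\|\Sigma\|_F^2}{N(N-1)}\le\frac{4\theta H}N+\frac{4H^2}{N^2}.$$
Let $t=\max\{\theta,\tau\}$. Then $H\le2Gt$, and either error requires $|T-\theta|\ge t/2$. Chebyshev's inequality bounds its probability by $32G/N+64(G/N)^2$. The claim follows, since it is trivial for $G>N$. ∎

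The lemma will be applied conditionally on the pilot samples.

### B.1 Proof of Proposition 2

*The test.* Let $\mathcal Q_j$ be the partition of $[0,1]^m$ into dyadic cubes of side $2^{-j}$, half-open except at the upper boundary. For leaves $v,v'\in\mathcal Q_J$, write $v\sim v'$ if their closures meet, including when $v=v'$. Put
$$\pi(v)=\rho^m+\sum_{v'\sim v}\hat\nu(v'),\qquad \pi(Q)=\sum_{v\subset Q}\pi(v),\qquad a_j=2^{-j/4}+2^{-(J-j)/4}.$$
Build a graph on $\mathcal Q_0\cup\dots\cup\mathcal Q_J$ with two kinds of edges.

- For $j\ge1$, each $Q\in\mathcal Q_j$ is joined to its parent by an edge of length $\ell_e=2^{-j}$ and weight $\pi_e=a_j\pi(Q)$.
- Distinct leaves $v\sim v'$ are joined by an edge of length $\ell_e=\rho$ and weight $\pi_e=\min\{\pi(v),\pi(v')\}$.

Since $\sum_v\pi(v)\le1+3^m$ and $\sum_ja_j\le C$, we have $\sum_e\pi_e\le C$.

A *flow* for a signed measure $\sigma'$ is an antisymmetric function $F$ on oriented edges. It must have net outflow $\sigma'(v)$ at each leaf, and zero net outflow at every other vertex except the root. Define
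$$\mathcal E(\sigma')=\rho^{-2}\min_F\sum_e\ell_e^2F_e^2/\pi_e.$$
The minimizer is linear in $\sigma'$. Hence $\mathcal E(\sigma')=|\int\Phi\,d\sigma'|^2$ for a map $\Phi$ that is constant on leaves. Test I uses this $\Phi$ and accepts if $T\le\tau:=8\cdot3^m/\alpha$. Here $\theta=\mathcal E(\sigma)$.

*The energy controls the distance.* Evaluate a 1-Lipschitz function $g$ at the centers of the cubes. This changes $\int g\,d\sigma$ by at most $\rho$, and the increment along an edge is at most $\ell_e$. As $\sigma$ has total mass zero, the root has zero net outflow. Summation by parts and Cauchy–Schwarz give, for the minimizing flow,
$$\mathcal W(\mu,\nu)\le\rho+\sum_e\ell_e|F_e|\le\rho+C\rho\sqrt\theta.\tag{7}$$

*The variance.* A leaf $v$ meets at most $3^m$ edges, each of length $\rho$ and weight at most $2\pi(v)$. Two applications of Cauchy–Schwarz give, for every $j$,
$$\sum_{Q\in\mathcal Q_j}\frac{\sigma(Q)^2}{\pi(Q)}\le\sum_v\frac{\sigma(v)^2}{\pi(v)}\le C\theta.\tag{8}$$
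The flow that uses only the edges to parents shows that, for all $\sigma'$,
$$\mathcal E(\sigma')\le\sum_{j=1}^Jb_j\sum_{Q\in\mathcal Q_j}\frac{\sigma'(Q)^2}{\pi(Q)},\qquad b_j=4^{J-j}/a_j.\tag{9}$$
Let $\mathbf E$ be the matrix of $\mathcal E$, and let $\mathbf D=\operatorname{diag}(\sqrt{\mu(v)})$. The matrices $\Sigma_\mu$ and $\mathbf{DED}$ have the same nonzero eigenvalues. After conjugation by $\mathbf D$, the $j$th inner form in (9) is block diagonal, with rank-one blocks of norm $\mu(Q)/\pi(Q)$. Therefore
$$\|\Sigma_\mu\|_F\le\sum_jb_j\Big(\sum_{Q\in\mathcal Q_j}\frac{\mu(Q)^2}{\pi(Q)^2}\Big)^{1/2},$$
and likewise for $\nu$.

Put $\Xi_j^2=\sum_{Q\in\mathcal Q_j}\nu(Q)^2/\pi(Q)^2$. Using $\mu=\nu+\sigma$, the bound $\pi(Q)\ge2^{-jm}$, and (8), we get
$$H\le G(1+\sqrt\theta),\qquad G=C\sum_jb_j\big(\Xi_j+2^{jm/2}\big).$$
A binomial variable $B$ with parameters $M,p$ satisfies
$$\mathbb E(B+1)^{-1}\le(Mp)^{-1},\qquad \mathbb E(B+1)^{-2}\le2(Mp)^{-2}.\tag{10}$$
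Since $\pi(Q)\ge\hat\nu(Q)+1/M$, it follows that $\mathbb E\Xi_j^2\le2\cdot2^{jm}$. Hence
$$\mathbb EG\le C4^J\sum_{j=1}^J\frac{2^{j(m-4)/2}}{a_j}\le C\rho^{-\beta}.$$
The last step uses $a_j\ge2^{-j/4}$ for $m=3$, and $a_j\ge2^{-(J-j)/4}$ for $m\ge5$.

*Part (a).* By (7), $\mathcal W(\mu,\nu)>C\rho$ forces $\theta\ge2\tau$. Apply Lemma 3 and average over the pilot sample.

*Part (b).* The coupled points $Y,Y'$ lie in leaves $v\sim v'$. So
$$F(v,v')=\mathbb P(Y\in v,\,Y'\in v')-\mathbb P(Y\in v',\,Y'\in v)$$
is a flow for $\sigma$. It satisfies $F(v,v')^2\le\nu(v)^2+\nu(v')^2$. The weight of this edge is at least $1/M+\max\{\hat\nu(v),\hat\nu(v')\}$. By (10),
$$\mathbb E\theta\le3^m\,\mathbb E\sum_v\frac{\nu(v)^2}{\hat\nu(v)+1/M}\le3^m.$$
Thus $\mathbb P(\theta>\tau/2)\le\alpha/4$, and Lemma 3 completes the proof. ∎

### B.2 Proof of Proposition 3

*The test.* Fix a level $j\in\{0,\dots,J\}$, and put $r=2^{-j}$ and $\gamma=\rho/r\le1$. For $v$ in the grid $\{0,r,\dots,1\}^m$, let
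$$\phi_v(y)=\prod_{i=1}^m(1-|y_i-v_i|/r)_+.$$
These functions sum to one and are $(m/r)$-Lipschitz. Write $\mu_v=\int\phi_v\,d\mu$, and define $\nu_v,\sigma_v,\hat\mu_v,\hat\nu_v$ in the same way.

Let $O(v,t)$ be the closed ball of radius $t$ around $v$, and set
$$\pi_v=\lambda r^m+\sum_{i=0}^j2^{-im}\,\hat\nu(O(v,2^ir)).$$
Then $\sum_v\pi_v\le2^m\lambda+3^m(j+1)\le C\lambda$.

With $\delta=\sqrt{\lambda/N}$, call $v$ *flagged* if $|\sqrt{\hat\mu_v}-\sqrt{\hat\nu_v}|>4\delta$. Let $\Phi$ have the coordinates $\phi_v/(\gamma\sqrt{\pi_v})$ for unflagged $v$, so that
$$\theta=\gamma^{-2}\sum_{v\text{ unflagged}}\sigma_v^2/\pi_v.$$
Test II accepts if, at every level,
$$\sum_{v\text{ flagged}}|\hat\mu_v-\hat\nu_v|\le\tau\gamma\qquad\text{and}\qquad T\le\tau.$$
The constant $\tau\ge1$ depends only on $m$ and is fixed in part (b).

*The pilot event.* Let $\bar W$ be the average of $k$ i.i.d. variables in $[0,1]$ with mean $p$. By [23, Theorem 1], the probability of a deviation from $p$ to $a$ or beyond is at most $e^{-k\,\mathrm{kl}(a,p)}$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$,
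$$\mathbb P\big(|\sqrt{\bar W}-\sqrt p|>\sqrt{\lambda/k}\big)\le2e^{-\lambda}.$$
Apply this to all $\hat\mu_v$, $\hat\nu_v$ and $\hat\nu(O(v,2^ir))$, at all levels. There are at most $Cn\log n$ of them. All the bounds hold outside an event of probability $C/n\le C/N$, which we discard. Three consequences follow.

First, $\nu(O)\le2\hat\nu(O)+2\lambda r^m$ for each of these balls, because $M\ge r^{-m}$. Hence
$$\nu(O(v,tr))\le Ct^m\pi_v\quad(t\ge1),\qquad\text{and in particular }\nu_v\le C\pi_v.\tag{11}$$

Second, let $v$ be flagged. Both $|\sqrt{\mu_v}-\sqrt{\nu_v}|$ and $\sqrt{\mu_v}+\sqrt{\nu_v}$ lie between $\frac12$ and $\frac32$ times their empirical versions. Therefore
$$\tfrac14|\hat\mu_v-\hat\nu_v|\le|\sigma_v|\le\tfrac94|\hat\mu_v-\hat\nu_v|.\tag{12}$$

Third, let $v$ be unflagged. Then $|\sqrt{\mu_v}-\sqrt{\nu_v}|\le6\delta$, so $|\sigma_v|\le12\delta\sqrt{\nu_v}+36\delta^2$. Put $w=1/(Nr^m)$, and note that $w\le V\gamma^m$ and $\delta^2\le w\pi_v$. It follows that
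$$|\sigma_v|\le C\kappa\pi_v,\qquad \kappa=\max\{\sqrt w,w\}.\tag{13}$$

*The variance.* As $\sum_v\phi_v=1$, Cauchy–Schwarz gives $\Sigma_\mu\preceq\gamma^{-2}\operatorname{diag}(\mu_v/\pi_v)$, and likewise for $\nu$. By (11) and $\pi_v\ge r^m$,
$$H\le C\gamma^{-2}r^{-m/2}(1+\sqrt\theta)\le C\rho^{-\beta}(1+\sqrt\theta).$$
The errors of Lemma 3 thus have total probability at most $C\lambda\rho^{-\beta}/N$ over all levels. We discard these events too.

*Part (a).* If the test accepts, then $\theta<2\tau$ at every level. By (12) and Cauchy–Schwarz, $\sum_v|\sigma_v|\le C\sqrt\lambda\,\gamma$ at every level.

Let $g$ be 1-Lipschitz with $g(0)=0$, and let $I_jg=\sum_vg(v)\phi_v$ be its interpolant at level $j$. Then $|g-I_jg|\le2^{-j}$ and $I_jI_{j-1}=I_{j-1}$. So $I_jg-I_{j-1}g$ is a combination of the level-$j$ functions $\phi_v$, with coefficients at most $2^{1-j}$ in absolute value. This also holds for $j=0$ if we set $I_{-1}=0$. Therefore
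$$\mathcal W(\mu,\nu)\le2\rho+\sum_{j=0}^J2^{1-j}\,C\sqrt\lambda\,2^j\rho\le C\lambda^{3/2}\rho.$$

*Part (b).* Let $R=\|Y-Y'\|$, and let $E_v$ be the event that $Y$ or $Y'$ lies in $O(v,r)$. Then $\sum_v\mathbb 1_{E_v}\le2\cdot3^m$ and
$$|\sigma_v|\le m\,\mathbb E\big[\min\{1,R/r\}\,\mathbb 1_{E_v}\big].\tag{14}$$
Since $\mathbb ER\le2\rho$, we get $\sum_v|\sigma_v|\le C\gamma$. By (12), the condition on flagged points holds when $\tau$ is large. It remains to show that $\theta\le C$, for then we can take $\tau\ge2C$.

Put $R'=R\,\mathbb 1\{R>2\rho\}\le2D$ and $\psi_v=\mathbb E[(R'/r)^q\,\mathbb 1_{E_v}]/\pi_v$. The hypothesis gives
$$\sum_v\pi_v\psi_v\le C\gamma^qV^{q/m-1}.\tag{15}$$
On $E_v$ we have $Y'\in O(v,r+R)$. By (11), the part of (14) with $R\le2\rho$ is at most $C\gamma\pi_v$.

Split the remaining part according to whether $R'\le tr$, where $t>0$. The function $a\mapsto\min\{1,a\}/a^q$ is nonincreasing, so this part is at most
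$$C\pi_v\min\{1,t\}\big[(1+t)^m+t^{-q}\psi_v\big].$$
It vanishes if $\psi_v=0$. Otherwise take $t=\psi_v^{1/q}$ when $\psi_v\le1$, and $t=\psi_v^{1/(m+q)}$ when $\psi_v>1$. Together with (13), this gives for unflagged $v$
$$|\sigma_v|\le C\pi_v(\gamma+g_v),\qquad g_v=\min\{\kappa,\ \psi_v^{1/q},\ \psi_v^{m/(m+q)}\}.$$

The points with $g_v\le\gamma$ contribute at most $C\gamma\sum_v|\sigma_v|\le C\gamma^2$ to $\sum\sigma_v^2/\pi_v$. For the other points we claim that
$$g_v^2\le V^{1-q/m}\gamma^{2-q}\psi_v.\tag{16}$$

Suppose first that $\gamma<g_v\le1$. Since $\psi_v\ge g_v^q$, it is enough to show $(g_v/\gamma)^{2-q}\le V^{1-q/m}$. This is clear for $q\ge2$. For $q<2$ it follows from $g_v\le\min\{1,\kappa\}\le w^{1/m}\le V^{1/m}\gamma$.

Suppose next that $g_v>1$. Then $g_v\le w\le V\gamma^m$ and $\psi_v\ge g_v^{1+q/m}$. Hence
$$g_v^2/\psi_v\le g_v^{1-q/m}\le V^{1-q/m}\gamma^{m-q}\le V^{1-q/m}\gamma^{2-q}.$$

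This proves (16). By (15) and (16), the points with $g_v>\gamma$ also contribute at most $C\gamma^2$. Thus $\theta\le C$, with a constant depending only on $m$. ∎
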